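\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem 1 (restated)}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\widehat{G}}
\newcommand{\CNOT}{\mathrm{CNOT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the Krishna--Z\'emor tradeoff\\ for fault-tolerant circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code used for fault-tolerant computation should have high rate, large distance and shallow
encoded gates. Krishna and Z\'emor proved that binary linear codes cannot combine constant rate
and growing distance with constant-depth gadgets for targeted $\CNOT$ gates. We give a short,
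self-contained proof of their theorem. If every message bit of a binary linear $[n,k,d]$ code is
the control of some encoded $\CNOT$ that is executed in place by a depth-$\ell$ circuit of one-
and two-bit gates, then $k\le 6n/d^{1/2^{\ell}}$. The proof consists of one averaging step and
one use of Chebyshev's inequality. It makes no reduction to locally decodable codes and quotes no
bound on them. Under the same assumption on the gadgets, a small variation covers non-linear
binary codes, with $12$ in place of $6$.
\end{abstract}

\section{Introduction}

One protects a computation from faults by keeping its data encoded and replacing each gate with a
\emph{gadget} that acts on codewords \cite{vN,Spi}. The rate of the code governs the cost in
space, the depth of the gadgets governs the cost in time, and the distance limits how many errors
can be tolerated. Krishna and Z\'emor \cite{KZ} showed that these quantities are in conflict: if
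each message bit of a binary linear $[n,k,d]$ code controls some $\CNOT$ with a constant-depth
gadget, then $k=O(n/d^{1/q})$ for a constant $q$.

\medskip\noindent\textbf{Main question:}
How much machinery does this tradeoff require? The proof in \cite{KZ} uses the robustness of
gadgets against erasures to extract many disjoint linear decoding equations for each message bit.
It then invokes a lower bound from the theory of locally decodable codes.

\medskip\noindent\textbf{Our main result: A direct proof.}
We obtain the tradeoff by comparing two facts about a random set of about $k/2$ codeword
positions. The set is too small to reveal more than half of the message bits on average. But if
the distance is too large, the gadgets make each message bit more likely than not to be revealed.

\subsection{Technical Overview}

\subsubsection{The Model}

As in \cite{KZ}, circuits consist of one- and two-bit gates, and a register takes part in at most
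one gate per time step. A gadget for a gate $G$ on the code $C$ is a circuit $\G$ with
$\G\circ C=C\circ G$. It works \emph{in place}: it updates the $n$ registers that hold the
codeword, possibly with the help of ancillas. The gates may be non-linear and irreversible, and
the number of ancillas is unrestricted. No error model is needed.

\subsubsection{The Main Result}

\begin{theorem}[Theorem 1 of \cite{KZ}, with an explicit constant]\label{thm:main}
Let $C:\F^k\to\F^n$ be a linear code of distance $d$, let $\ell\ge1$, and put $q=2^{\ell}$.
Suppose that for each $i\in[k]$ there is some $j\ne i$ such that $\CNOT_{i,j}$ has an in-place
gadget $\G_i$ of depth at most $\ell$. Then
\[
   k\;\le\;\frac{6n}{d^{1/q}}\,.
\]
\end{theorem}

Three remarks relate this statement to the original one.
\begin{enumerate}
\item Applied to each code of a family with $\ell$ fixed, it gives $k=O(n/d^{1/q})$ with
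$1<q\le 2^{\ell}$, which is the theorem as stated in \cite{KZ}. The proof written there arrives at
the weaker range $q\le 4\cdot2^{\ell}$.

\item The constant does not depend on $\ell$, so the depth may grow with $n$. For $d\ge2$ the
conclusion can be rewritten as
\[
   \ell\;\ge\;\log_2\log_2 d-\log_2\log_2(6n/k).
\]
At constant rate, the gadgets in the theorem therefore need $\ell\ge\log_2\log_2 d-O(1)$.

\item Linearity can be dropped at the cost of a factor $2$; see Appendix~\ref{app:nonlinear}.
The appendix plays no part in the proof of Theorem~\ref{thm:main}.
\end{enumerate}

\noindent\textbf{Proof idea:}
Reveal each position of a codeword with probability $p=k/2n$. By counting, some message bit $m_i$
is left undetermined at least half of the time. The gadget $\G_i$ flips a fixed set of at least
$d$ positions exactly when $m_i=1$. Whether a given position is flipped can be read from at most
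$q$ input bits, and these are all revealed with probability at least $p^q$. We thus have $d$
nearly independent chances to learn $m_i$, so $dp^q$ cannot be large.

\subsection{Related work}

The closest work is \cite{KZ}, which contains the only earlier proof of the theorem that we know
of. From it we take the influence sets and the observation that comparing the input and output of
a gadget exposes the control bit locally. That proof has six stages:
\begin{enumerate}
\item shallow gadgets are shown to be robust against erasures;
\item an auxiliary doubled gadget is constructed;
\item the local decoding functions are replaced by linear ones;
\item a maximum matching in a hypergraph, together with robustness, yields many disjoint decoding
equations;
\item equations of weight one are discarded, under the assumption $kd=\omega(n)$;
\item a bound on locally decodable codes \cite{KT,Yek} is quoted, in a form extended to a
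sublinear number of equations.
\end{enumerate}
The proof below dispenses with the first five stages and replaces the sixth by a few lines of
direct calculation.

The tools in that calculation are known. Sampling codeword positions and counting the message bits
they reveal is the idea behind the bound of Katz and Trevisan \cite{KT}, who apply it after
extracting matchings. Deshpande, Jain, Kavitha, Lokam and Radhakrishnan \cite{DJK} combined such
sampling with the second moment method to treat adaptive local decoders. Our contribution is to
apply these tools to the gadget itself. Its bounded fan-out already controls the variance, so no
local code has to be built.

Tamo and Barg \cite{TB} use a random ordering of the coordinates to bound the rate of codes with
several disjoint recovering sets. In the constructive direction, Romashchenko \cite{Rom} bases
reliable computation on locally decodable codes.

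\medskip\noindent\textbf{Quantum setting:}
Guyot and Jaques \cite{GJ} prove limits on addressable gates for CSS codes, and Lu and Liu
\cite{LL} use light cones to restrict the logical action of shallow quantum circuits. The present
paper concerns classical codes only.

\section{Background \& Notation}

\subsection{Basic Definitions}

A \emph{code} is an injective map $C:\F^k\to\F^n$; in particular $k\le n$. Its \emph{distance} $d$
is the least Hamming distance between two distinct codewords. When $C$ is linear, we write
$g_j=C(e_j)$ for the encoding of the $j$th unit vector, so that $|\supp(g_j)|\ge d$.

A set $S\subseteq[n]$ \emph{determines} $m_i$ if, as $m$ ranges over $\F^k$, the bit $m_i$ is a
function of the restriction $C(m)|_S$. A \emph{$p$-random} subset of $[n]$ contains each position
independently with probability $p$.

\subsection{Gates \& Circuits}

A \emph{circuit of depth $\ell$} acts on $n$ data registers, indexed by $[n]$, and on any number
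of ancilla registers with fixed initial values. In each of $\ell$ time steps it applies arbitrary
gates to disjoint sets of one or two registers. We write $\G(x)\in\F^n$ for the final contents of
the data registers when the circuit $\G$ is run on $x\in\F^n$. Idle steps are allowed, so a
circuit of smaller depth also counts as one of depth $\ell$.

For $i\neq j$, the gate $\CNOT_{i,j}$ sends $m$ to $m+m_ie_j$. A gadget $\G_i$ for this gate on a
linear code therefore satisfies
\begin{equation}\label{eq:action}
   \G_i(c)=c+m_i\,g_j\qquad\text{whenever } c=C(m).
\end{equation}

\section{Main result}

Throughout this section, $q=2^{\ell}$.

\begin{restated}
If each message bit of a binary linear $[n,k,d]$ code is the control of some $\CNOT$ with an
in-place gadget of depth at most $\ell$, then $k\le 6n/d^{1/q}$.
\end{restated}

\subsection{Influence}\label{sec:influence}

Fix a circuit $\G$ of depth $\ell$. Draw an arrow from register $\alpha$ at time $t-1$ to register
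$\beta$ at time $t$ if $\alpha=\beta$ or if the two share a gate in step $t$. For $\beta\in[n]$,
the \emph{influence set} $I(\beta)\subseteq[n]$ consists of the data registers at time $0$ from
which a directed path leads to $\beta$ at time $\ell$. These sets have two properties.
\begin{itemize}
\item[(a)] Both $x_\beta$ and $\G(x)_\beta$ are functions of $x|_{I(\beta)}$.
\item[(b)] Each $I(\beta)$ has at most $q$ elements, and each $\alpha\in[n]$ lies in $I(\beta)$
for at most $q$ values of $\beta$.
\end{itemize}
Property (a) holds because $\beta\in I(\beta)$, information travels only along arrows, and the
ancillas start with fixed values. Property (b) holds because every node has at most two incoming
and at most two outgoing arrows.

\subsection{Random Sets Contain Influence Sets}

\begin{lemma}\label{lem:sample}
Fix a circuit of depth $\ell$ and a set $B\subseteq[n]$ with $|B|\ge d\ge1$. If $S$ is $p$-random
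with $0<p\le1$, then
\[
   \Pr\bigl[\text{no }\beta\in B\text{ has }I(\beta)\subseteq S\bigr]\;\le\;\frac{q^2}{d\,p^q}\,.
\]
\end{lemma}

\begin{proof}
Let $X_\beta$ be the indicator of the event $I(\beta)\subseteq S$, and let
$X=\sum_{\beta\in B}X_\beta$. By (b), $\E X\ge dp^q$. Also by (b), $I(\beta)$ meets $I(\gamma)$
for at most $q^2$ values of $\gamma$, counting $\gamma=\beta$. For these $\gamma$ the covariance
of $X_\beta$ and $X_\gamma$ is at most $\E[X_\beta X_\gamma]\le\E X_\beta$. For all other
$\gamma$ it is zero, by independence. Hence $\Var X\le q^2\,\E X$, and Chebyshev's inequality
gives
\[
   \Pr[X=0]\;\le\;\frac{\Var X}{(\E X)^2}\;\le\;\frac{q^2}{d\,p^q}\,. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $S$ be $p$-random with $p=k/(2n)$. The restriction $C(m)|_S$ takes at most $2^{|S|}$ values,
so $S$ determines at most $|S|$ message bits. Therefore
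\[
   \sum_{i=1}^k\Pr[S\text{ determines }m_i]\;\le\;\E|S|\;=\;\frac k2\,,
\]
and we can fix an $i$ such that $S$ determines $m_i$ with probability at most $1/2$.

Let $j$ be the target of $\G_i$, and take influence sets in $\G_i$. For every
$\beta\in\supp(g_j)$ and every $c=C(m)$, Eq.~\eqref{eq:action} gives
\[
   m_i=c_\beta+\G_i(c)_\beta .
\]
By (a), $S$ determines $m_i$ as soon as it contains $I(\beta)$ for one such $\beta$.
Lemma~\ref{lem:sample} with $B=\supp(g_j)$ now yields
\[
   \frac12\;\le\;\Pr[S\text{ does not determine }m_i]\;\le\;\frac{q^2}{d\,p^q}\,.
\]
Thus $dp^q\le 2q^2\le3^q$, where the last inequality holds for every positive integer $q$. It
follows that $k=2np\le 6n/d^{1/q}$.
\end{proof}

\noindent\textbf{Remark.}
The circuit model entered only through (a) and (b). Suppose the model is enlarged so that a gadget
may leave its output in any fixed list of $n$ distinct registers. Define $I(\beta)$ as the
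influence set of the register holding output $\beta$, together with $\beta$ itself. Then (a) and
(b) hold with $q=2^{\ell}+1$, and the same proof gives $k\le 6n/d^{1/q}$ for this $q$.

\appendix

\section{Non-linear codes}\label{app:nonlinear}

Without linearity, the positions that a gadget flips may depend on the message. Seeing one flip
still certifies that the control bit is $1$, and this is enough.

\begin{theorem}
Let $C:\F^k\to\F^n$ be a code of distance $d$, not necessarily linear. Suppose that for each
$i\in[k]$ there is some $j\ne i$ such that $\CNOT_{i,j}$ has an in-place gadget $\G_i$ of depth at
most $\ell$. Then $k\le 12n/d^{1/q}$, where $q=2^{\ell}$.
\end{theorem}

\begin{proof}
Let $B_i(m)$ be the set of positions where $C(m)$ and $\G_i(C(m))$ differ. If $m_i=0$ it is empty.
If $m_i=1$ the two words are distinct codewords, so $|B_i(m)|\ge d$.

Let $S$ be $p$-random with $p=k/(4n)$, and let $m$ be uniform and independent of $S$. Write
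$I_i(\beta)$ for the influence sets of $\G_i$, and put
\[
   T=\{\,i\in[k]\;:\;I_i(\beta)\subseteq S\text{ for some }\beta\in B_i(m)\,\}.
\]
Fix $S$ for the moment and let $y=C(m)|_S$. By property (a) of Section~\ref{sec:influence}, $T$ is
a function of $y$. Since $m_i=1$ for all $i\in T$, at most $2^{k-|T|}$ messages are consistent
with $y$. With $H$ denoting Shannon entropy in bits,
\[
   k=H(m)=H(y)+H(m\mid y)\;\le\;|S|+k-\E_m|T|.
\]
Averaging over $S$ gives $\E|T|\le\E|S|=k/4$.

On the other hand, apply Lemma~\ref{lem:sample} to $\G_i$ and $B_i(m)$ for each $i$ and each $m$
with $m_i=1$. This gives
\[
   \E|T|\;\ge\;\frac k2\Bigl(1-\frac{q^2}{d\,p^q}\Bigr).
\]
Together the two bounds imply $dp^q\le2q^2\le3^q$, and so $k=4np\le12n/d^{1/q}$.
\end{proof}

\end{document}
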